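# A Shorter Proof of the Optimal Sample Complexity for Stable Matrix Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured matrix can be recovered stably once the number of random linear measurements exceeds the covering exponent of the set of possible errors. Li, Lee and Bresler proved this with an explicit bound on the probability of failure. This paper gives a shorter proof, which also lowers the constant $3^m$ in their bound to $2^m$. We keep only the directions of the centers of a cover, and observe that any failure of stability makes all measurements of one such direction small. A variant handles rank-1 and symmetric rank-1 measurement matrices.

## 1 Introduction

Sparsity and low rank allow a matrix to be determined by fewer linear measurements than it has entries. Convex programs recover such matrices from noisy data, with sample complexities that contain constant or logarithmic factors [7]. Without noise, and with no restriction on the decoder, a dimension count suffices. This was shown for low-rank matrices by Eldar et al. [2], and for sets of small Minkowski dimension by Stotz et al. [3] and Riegler et al. [4].

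Li, Lee and Bresler [1, Theorem 4.1] showed that such a count also gives stability with high probability, under a mild condition on the measurement distribution. A related line of work obtains Hölder continuous decoders for almost every measurement operator [5, 6], but those statements do not contain the probability bound of [1]. The proof in [1] is the simplest we know for that bound. Following [3, 4], it removes the small errors from the set of possible errors and takes a minimal cover of the rest. It then moves every center into the remaining set, doubles the radius, and estimates the probability that each new ball contains a bad point.

Those steps serve to keep the test points away from the origin. By homogeneity, only the direction of a test point matters, and the center of any covering ball that contains a large error already has nearly the right direction. Our contributions are: (i) a proof of the main theorem of [1] that needs no removal, minimality or second cover, and gives a better constant; (ii) the corresponding proofs for the two rank-1 models, with a correction in one case (Section 4.4); (iii) one short lemma in place of the six concentration lemmas of [1].

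The proof is still a covering argument. The union bound over a cover is used as in [3, 4], and the truncation and the choice of radius are taken from [1]. Testing an operator on finitely many unit vectors is standard for restricted isometries [8, 9]. Batenkov et al. [10] and Bora et al. [11] pass from a lower bound on a net to a bound with additive error on the whole set. They use the Johnson–Lindenstrauss lemma, which costs extra factors in the number of measurements. We show that this kind of passage also works at the exact threshold.

## 2 Problem Statement

### 2.1 Notations

We write $\langle A,X\rangle=\operatorname{trace}(A^TX)$. The Frobenius norm is $\|\cdot\|_{\mathrm F}$, and $\|\cdot\|_2$ is the Euclidean norm for vectors and the spectral norm for matrices. The line spanned by $U$ is $\mathbb RU$. The Euclidean unit ball of $\mathbb R^n$ has volume $V_n$, and $\ln_+x=\max\{\ln x,0\}$.

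### 2.2 Matrix Recovery

An unknown matrix $X_0$ lies in a cone $\Omega_{\mathcal X}\subset\mathbb R^{n_1\times n_2}$, that is, a set closed under positive scaling. We observe a noisy version of
$$\mathcal A(X_0)=[\langle A_1,X_0\rangle,\dots,\langle A_m,X_0\rangle]^T .$$
The error norm $\|\cdot\|_{\mathcal X}$ is the Frobenius norm for unstructured $A_j$, and the spectral norm for $A_j=a_jb_j^T$ or $A_j=a_ja_j^T$. Put $\Omega_{\mathcal B}=\{X\in\Omega_{\mathcal X}:\|X\|_{\mathrm F}\le1\}$.

### 2.3 Stability

**Definition 2.1.** Let $\delta,\varepsilon>0$. The operator $\mathcal A$ is *stable at level $(\delta,\varepsilon)$* on a set of errors $S$ if every $X\in S$ with $\|\mathcal A(X)\|_2\le\delta$ satisfies $\|X\|_{\mathcal X}\le\varepsilon$.

By linearity, the three notions studied in [1] correspond to three choices of $S$:

1. Single point stability at a fixed $X_0\in\Omega_{\mathcal B}$: $S=\Omega_{\mathcal B}-X_0$.
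2. Uniform stability on $\Omega_{\mathcal B}$: $S=\Omega_{\mathcal B}-\Omega_{\mathcal B}$.
3. Uniform stability on $\Omega_{\mathcal X}$: $S=\Omega_{\mathcal X}-\Omega_{\mathcal X}$.

Let $P_i$ be the (outer) probability that the $i$th notion fails at level $(\delta,\varepsilon)$. The cone property will be used only for $i=3$.

## 3 Covering Numbers

Let $N_S(\rho)$ be the least number of closed $\|\cdot\|_{\mathcal X}$-balls of radius $\rho$, with arbitrary centers, that cover $S$. Put
$$S_1=\Omega_{\mathcal B}-X_0,\qquad S_2=\Omega_{\mathcal B}-\Omega_{\mathcal B},\qquad S_3=\{X\in\Omega_{\mathcal X}-\Omega_{\mathcal X}:\|X\|_{\mathcal X}\le1\}.$$
The assumption on the constraint set is the following.

**(A1)** $N_{S_i}(\rho)\le C_i\rho^{-d_i}$ for $0<\rho<\rho_i$.

For the Frobenius norm this is exactly assumption (A1) of [1], since translation preserves covering numbers. The next proposition, proved in Appendix A, supplies examples. It is not used in the proofs of the theorems.

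**Proposition 3.1.** For each cone in Table 1 and $0<\rho<1$, the set $T=\{X\in\Omega_{\mathcal X}:\|X\|_2\le1\}$ is covered by at most $K\rho^{-d}$ spectral balls of radius $\rho$.

| $\Omega_{\mathcal X}$ | $d$ | $K$ |
|---|---|---|
| subspace of dimension $t$ | $t$ | $3^d$ |
| combinations of $s$ out of $t$ given matrices | $s$ | $3^d\binom ts$ |
| rank $\le r$, at most $s_1$ nonzero rows and $s_2$ nonzero columns | $(s_1+s_2)r$ | $6^d\binom{n_1}{s_1}\binom{n_2}{s_2}$ |
| symmetric $n\times n$, rank $\le r$, at most $s$ nonzero rows | $sr$ | $6^d(r+1)\binom ns$ |

*Table 1: Covering bounds. Full supports in the last two rows give the remaining two examples of [1].*

For these cones, (A1) holds in either norm with suitable constants. We may take $d_1=d$. We may take $d_2=2d$, because $N_{T-T}(\rho)\le N_T(\rho/2)^2$, and $d_2=t$ for a subspace. The exponent $d_3$ is read from the table with rank and sparsity doubled, up to their largest possible values. These exponents give the sample complexities in [1, Tables 5 and 7].

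## 4 Main Results

### 4.1 Unstructured Measurement Matrices

**(A2)** The $A_j$ are independent copies of a random matrix $A$ such that, for all $\delta,\varepsilon>0$,
$$\mathbb P\big[\|A\|_{\mathrm F}\le R,\ |\langle A,X\rangle|\le\delta\big]\le C\,\frac\delta\varepsilon\qquad\text{whenever }\|X\|_{\mathrm F}\ge\varepsilon .$$
Put $\theta=\mathbb P[\|A\|_{\mathrm F}>R]$.

**Theorem 4.1.** Assume (A1) and (A2). If $\varepsilon<1$ and $\delta<R\rho_i$, then
$$P_i\le C_i\,(2C)^m\,R^{d_i}\,\frac{\delta^{m-d_i}}{\varepsilon^m}+m\theta,\qquad i=1,2,3 .$$

This is [1, Theorem 4.1] with $2C$ in place of $3C$. When $m>d_i$, the level $\varepsilon=M\delta^{1-d_i/m}$ tends to zero with $\delta$. At that level the first term is $C_iR^{d_i}(2C/M)^m$, which is small for large $M$.

### 4.2 Rank-1 Measurement Matrices

**(A3)** $A_j=a_jb_j^T$, where the $(a_j,b_j)$ are independent copies of a pair $(a,b)$ such that, for all $\delta,\varepsilon>0$,
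$$\mathbb P\big[\|a\|_2\le R_1,\ \|b\|_2\le R_2,\ |a^TXb|\le\delta\big]\le C(\delta)\,\frac\delta\varepsilon\qquad\text{whenever }\varepsilon\le\|X\|_2\le2 .$$
Put $\theta=\mathbb P[\|a\|_2>R_1]+\mathbb P[\|b\|_2>R_2]$.

**Theorem 4.2.** Assume (A1) and (A3). If $\varepsilon<1$ and $\delta<R_1R_2\rho_i$, then
$$P_i\le C_i\,\big(3C(3\delta)\big)^m(R_1R_2)^{d_i}\,\frac{\delta^{m-d_i}}{\varepsilon^m}+m\theta .$$

### 4.3 Symmetric Rank-1 Measurement Matrices

**(A4)** $A_j=a_ja_j^T$, where the $a_j$ are independent copies of a vector $a$ such that, for all $\delta,\varepsilon>0$,
$$\mathbb P\big[\|a\|_2\le R,\ |a^TXa|\le\delta\big]\le C\sqrt{\delta/\varepsilon}\qquad\text{whenever }X=X^T,\ \|X\|_2\ge\varepsilon .$$
Put $\theta=\mathbb P[\|a\|_2>R]$.

**Theorem 4.3.** Assume (A1) and (A4), and let $\Omega_{\mathcal X}$ consist of symmetric matrices. If $\varepsilon<1$ and $\delta<R^2\rho_i$, then
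$$P_i\le C_i\,(\sqrt3\,C)^mR^{2d_i}\,\frac{\delta^{m/2-d_i}}{\varepsilon^{m/2}}+m\theta .$$

Appendix B verifies (A2)–(A4) for uniform and Gaussian distributions.

### 4.4 Comparison of the Rank-1 Statements

In [1], assumption (A1) refers to the Frobenius norm in all three models. For $i=1,2$ it implies the spectral version used here. Theorems 4.2 and 4.3 therefore contain those cases of [1, Theorems 4.5 and 4.9].

For $i=3$, the hypothesis of [1] concerns the smaller set $S_3'=\{X\in\Omega_{\mathcal X}-\Omega_{\mathcal X}:\|X\|_{\mathrm F}\le1\}$. The proofs there rely on the rescaling $X\mapsto X/\|X\|_{\mathrm F}$. This leaves a gap, because the rescaling can push the spectral norm below $\varepsilon$. Let $\bar r$ be the largest rank in $\Omega_{\mathcal X}-\Omega_{\mathcal X}$. Under the hypothesis of [1] we obtain the following.

- If $\varepsilon<\bar r^{-1/2}$, the bounds hold as printed. The rescaled matrix has spectral norm at least $\bar r^{-1/2}$, so our proofs apply to $S_3'$.
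- For every $\varepsilon<1$, they hold with $\bar r^{d_3/2}C_3$ in place of $C_3$, because $S_3\subset\sqrt{\bar r}\,S_3'$.
- For all six examples of [1], they hold as printed for every $\varepsilon<1$. Proposition 3.1 with doubled parameters gives constants no larger than those in [1, Table 3].

We do not claim the printed rank-1 constants for an arbitrary cone when $i=3$ and $\varepsilon\ge\bar r^{-1/2}$. Theorem 4.1 needs no such qualification.

## 5 Proofs of Main Results

### 5.1 Proof for Unstructured Measurement Matrices

*Proof of Theorem 4.1.* Put $\rho=\delta/R$. By (A1), $S_i$ is covered by $N\le C_i(R/\delta)^{d_i}$ balls of radius $\rho$. Through the $k$th center draw a line $\mathbb RU_k$, with $\|U_k\|_{\mathrm F}=1$.

Suppose that stability fails and that $\|A_j\|_{\mathrm F}\le R$ for all $j$. Then some $X\in S_i$ has $\|X\|_{\mathrm F}>\varepsilon$ and $\|\mathcal A(X)\|_2\le\delta$. (For $i=3$, normalize the offending error if its norm exceeds $1$.) Since $X$ is within $\rho$ of some line $\mathbb RU_k$, the matrix $V=X/\|X\|_{\mathrm F}$ is within $\rho/\varepsilon$ of that line. With $c=\langle U_k,V\rangle\in[-1,1]$, we get
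$$\|U_k-cV\|_{\mathrm F}=\sqrt{1-c^2}=\operatorname{dist}(V,\mathbb RU_k)\le\rho/\varepsilon, \tag{1}$$
and hence
$$|\langle A_j,U_k\rangle|\le|\langle A_j,V\rangle|+R\rho/\varepsilon\le2\delta/\varepsilon\qquad\text{for all }j. \tag{2}$$

For fixed $k$, apply (A2) to $\varepsilon U_k$. By independence, the probability that $\|A_j\|_{\mathrm F}\le R$ and $|\langle A_j,U_k\rangle|\le2\delta/\varepsilon$ for all $j$ is at most $(2C\delta/\varepsilon)^m$. Therefore $P_i\le N(2C\delta/\varepsilon)^m+m\theta$. ∎

The centers may lie outside $S_i$, and even at the origin. In [1] the constant $3$ arises from $\delta+2R\rho$, where $2\rho$ is the radius of the second cover. There is no second cover here, and we get $\delta+R\rho$.

The matrices $U_k$ also do not depend on $\varepsilon$. Put $\lambda=\min_k\max_j|\langle A_j,U_k\rangle|$. When all $\|A_j\|_{\mathrm F}\le R$, the computation in (1) and (2) gives
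$$\lambda\|X\|_{\mathrm F}\le\|\mathcal A(X)\|_2+R\rho+R\operatorname{dist}(X,S_i)\qquad\text{for every matrix }X .$$
Thus one random number controls both noise and modeling error. On $S_2$, this inequality is the set-restricted eigenvalue condition of [11].

### 5.2 Proof for Rank-1 Measurement Matrices

The spectral norm does not come from an inner product, so (1) is unavailable. The triangle inequality replaces it at the cost of a factor $2$, as is usual when normalizing vectors in a general norm [12].

*Proof of Theorem 4.2.* Put $L=R_1R_2$ and $\rho=\delta/L$. Cover $S_i$ by $N\le C_i(L/\delta)^{d_i}$ balls of radius $\rho$. Write their centers as $t_kU_k$, with $t_k\ge0$ and $\|U_k\|_2=1$.

Let $G$ be the event that $\|a_j\|_2\le R_1$ and $\|b_j\|_2\le R_2$ for all $j$. On $G$ we have $|\langle A_j,Y\rangle|\le L\|Y\|_2$ for every $Y$. If stability fails, then as before some $X\in S_i$ has $\|X\|_2>\varepsilon$ and $\|\mathcal A(X)\|_2\le\delta$. If $X$ lies in the $k$th ball, then $\|X\|_2$ is within $\rho$ of $t_k$, so $\|X\|_2U_k$ is within $2\rho$ of $X$. On $G$ this gives
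$$|\langle A_j,\varepsilon U_k\rangle|\le|\langle A_j,\|X\|_2U_k\rangle|\le\delta+2L\rho=3\delta\qquad\text{for all }j. \tag{3}$$
For fixed $k$, (A3) and independence show that $G$ and the bound $\max_j|\langle A_j,\varepsilon U_k\rangle|\le3\delta$ hold together with probability at most $(3C(3\delta)\delta/\varepsilon)^m$. Sum over $k$ and add $\mathbb P[G^c]\le m\theta$. ∎

### 5.3 Proof for Symmetric Rank-1 Measurement Matrices

*Proof of Theorem 4.3.* Replacing a center $Z$ by $(Z+Z^T)/2$ does not increase its distance to any symmetric matrix. We may therefore take the $U_k$ symmetric. Repeat Section 5.2 with $b_j=a_j$ and $R_1=R_2=R$. Inequality (3) is unchanged, and (A4) bounds the probability for each $k$ by $(C\sqrt{3\delta/\varepsilon})^m$. ∎

## 6 Conclusions

The stability theorem of Li, Lee and Bresler follows from one angle estimate and a union bound over the directions of the centers of a cover. Dropping the second cover shortens the proof and improves the leading term by the factor $(2/3)^m$.

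## Appendix A. Proof of Covering Number Bounds

*Proof of Proposition 3.1.* Consider the unit ball of any $k$-dimensional normed space. A maximal $\rho$-separated subset is a $\rho$-net, and comparing volumes shows that it has at most $(1+2/\rho)^k\le(3/\rho)^k$ points. Applying this to each subspace gives the first two rows of Table 1.

For the other rows we use the factorizations of [1, Appendix A], measured in the spectral norm. Fix the supports. In the third row, the singular value decomposition gives $X=UV^T$, where $U\in\mathbb R^{s_1\times r}$ and $V\in\mathbb R^{s_2\times r}$ have spectral norm at most $1$. Replacing each factor by the nearest point of a $\rho/2$-net of its unit ball changes the product by at most $\rho$. In the fourth row, argue in the same way with $X=U\Lambda U^T$, where $\|U\|_2\le1$ and $\Lambda$ is one of the $r+1$ matrices $\operatorname{diag}(1,\dots,1,-1,\dots,-1)$. ∎

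## Appendix B. Proof of Concentration of Measure Inequalities

Call a random vector $a\in\mathbb R^n$ *$h$-spread* if $\mathbb P[a\in E]\le h\ell$ whenever the Borel set $E$ meets every line of some fixed direction in length at most $\ell$. Integrating first along that direction gives two examples.

- The uniform distribution on the ball of radius $R$ is $h$-spread with $h=V_{n-1}/(RV_n)$. Here $\mathbb P[\|a\|_2>R]=0$.
- The distribution $N(0,\sigma^2I_n)$ is $h$-spread with $h=1/(\sqrt{2\pi}\sigma)$. The Chernoff bound gives $\mathbb P[\|a\|_2>R]\le e^{-n(z-1-\ln z)/2}$ for $z=R^2/(n\sigma^2)>1$.

**Lemma B.1.** Let $a$ be $h$-spread, and let $b$ be $h'$-spread and independent of $a$. For $x\ne0$ and $X\ne0$:

1. $\mathbb P[|a^Tx|\le\delta]\le2h\delta/\|x\|_2$.
2. $\mathbb P[|a^TXb|\le\delta]\le\tau(1+\ln_+\frac1\tau)$, where $\tau=4hh'\delta/\|X\|_2$.
3. $\mathbb P[|a^TXa|\le\delta]\le2h\sqrt{2\delta/\|X\|_2}$ if $X$ is symmetric.

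*Proof.* Part 1 concerns a slab of width $2\delta/\|x\|_2$.

For part 2, let $v$ be a leading unit right singular vector of $X$, so that $\|Xb\|_2\ge\|X\|_2|v^Tb|$. By part 1, the conditional probability given $b$ is at most
$$W=\min\Big\{1,\frac{2h\delta}{\|X\|_2|v^Tb|}\Big\}.$$
Part 1 applied to $b$ gives $\mathbb P[W>s]\le\tau/s$. Hence $\mathbb EW\le\int_0^1\min\{1,\tau/s\}\,ds\le\tau(1+\ln_+\frac1\tau)$.

For part 3, let $u$ be a unit eigenvector with eigenvalue $\pm\|X\|_2$. On a line $w+su$ with $w\perp u$, the quadratic form equals $w^TXw\pm\|X\|_2s^2$. The event confines $s^2$ to an interval of length $2\delta/\|X\|_2$, and so confines $s$ to a set of length at most $2\sqrt{2\delta/\|X\|_2}$. ∎

Parts 1 and 3 follow the slicing arguments of [1]. Part 2 starts by conditioning on one vector, as in [4, Lemma 5], and replaces the separate integral calculations of [1, Lemmas B.3 and B.4].

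Viewing $A$ as a vector in the unstructured case, we obtain (A2), (A3) and (A4) with the respective constants
$$C=2h,\qquad C(\delta)=4hh'\Big(1+\ln_+\frac1{2hh'\delta}\Big),\qquad C=2\sqrt2\,h .$$
The first and third equal those of [1]. The second is no larger than the constant of [1] in the Gaussian case, because $\frac2\pi(1+\ln\frac\pi2)<1$. The same holds in the uniform case for $\delta\le2R_1R_2$, where the logarithm in [1] is nonnegative, because $V_n\le2V_{n-1}$.
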